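# A $2^{\Omega(N^{1/3})}$ Lower Bound for Conformant Plans Written in Epistemic PDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Wang showed that a short formula of epistemic PDL (EPDL) expresses the existence of a conformant plan, and they proposed EPDL programs with arbitrary tests as a language for plans. We prove a limit on how far this language can compress plans. There are solvable problems with $N$ explicitly given states, two actions and one proposition letter on which every EPDL program that has finitely many traces, one of them a plan, has size $2^{\Omega(N^{1/3})}$. Size is the usual length of a program, without sharing of subformulas. The bound needs no complexity assumption, and the program may depend on the problem. We also show that a superpolynomial bound for deterministic actions, or for programs with shared subformulas, would imply that PSPACE does not have polynomial-size Boolean formulas.

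## 1 Introduction

A *conformant plan* is a sequence of actions that is guaranteed to reach a goal although the agent does not know its exact state and observes nothing. Knowing that such a plan exists does not always help in carrying one out. Suppose that you have to open a safe in the dark by pressing two buttons in the right order. Before each press you may ask an adviser whether the safe could still be opened afterwards. If a wrong press jams the safe for good, the answers give the combination away. If a wrong press only makes the safe start over, the answer is always yes. You might then try subtler questions, such as whether the safe can be opened by a sequence of a certain pattern. This paper constructs a safe for which no short list of short questions is of any use.

Plans can be exponentially long, and their compact representation has been studied in AI for some time. Liberatore [12] and Bäckström and Jonsson [1] consider representations from which the actions can be retrieved efficiently. Under standard complexity assumptions, some solvable instances have no plan with a small representation of this kind [1]. On the epistemic side, Lang and Zanuttini [10] use knowledge-based programs [4] as plans. They show that these are more succinct than both loop-free programs and policies that branch only on observations. The conditions in their programs describe what the agent currently knows.

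Yu, Li and Wang [15] propose a much stronger language. Their logic EPDL is interpreted on *uncertainty maps*, which are transition systems with a set of possible initial states. A plan may be any regular program whose tests are EPDL formulas. Such tests can look arbitrarily far ahead, and one of them says that a conformant plan exists. Evaluating them is PSPACE-complete [11]. Lower bounds that rely on efficient execution therefore do not apply, and it is natural to hope that every solvable problem has a small plan in this language.

We show that this is not so. The results are the following.

- For every $n\ge1$ there is a solvable problem with $O(n^3)$ states, two nondeterministic actions and an atomic goal such that every EPDL program of size at most $2^n$ that can execute a plan has infinitely many traces and can also run forever (Theorem 4.1). Size is measured as in [15], without sharing.
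- In contrast, one fixed program solves every solvable problem with these actions and this goal with probability 1, if its choices are made by a fair coin (Proposition 2.2).
- A superpolynomial lower bound for deterministic actions, for maps with named states, or for modalities containing automata would imply that PSPACE does not have polynomial-size Boolean formulas. With shared subformulas, it would imply $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ (Theorem 4.2).

To our knowledge, no superpolynomial lower bound was known for plans with unrestricted EPDL tests, even under a complexity assumption. The bound may look paradoxical, since the next action of a shortest plan is computable in polynomial space and the tests are PSPACE-complete. However, a test is evaluated on the map in which the agent actually is. It cannot be run on another map produced by a reduction.

Several ideas in the proof come from earlier work. Walks that no small regular expression can follow faithfully go back to Ehrenfeucht and Zeiger [3], and their treatment by separators and expanders follows Gruber and Holzer [7]. Pumping a long repetition of a hard word is inspired by Carayol and Löding's proof [2] of the Gurevich–Shelah theorem [8] that the binary tree has no MSO-definable choice function. Cycles of prime lengths are a device of Stockmeyer and Meyer [14]. Exponential lower bounds on formulas that tell states apart are known for basic modal logic [5]. We need such a bound in the presence of iteration, nested tests and knowledge, and prove it in Section 4.1.1.

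Section 2 fixes the framework and defines when a program represents a plan. Section 3 constructs the hard problems. Section 4 proves the lower bound and the conditional upper bounds, and Section 5 lists what remains open.

## 2 Basic framework

### 2.1 The language and its models

We follow [15].

**Definition 2.1 (EPDL).** Formulas and programs are given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid[\pi]\phi\mid K\phi,\qquad \pi::=\alpha\mid{?\phi}\mid(\pi;\pi)\mid(\pi+\pi)\mid\pi^*,$$
where $p$ is a proposition letter and $\alpha$ is an action. We put $\langle\pi\rangle\phi=\neg[\pi]\neg\phi$ and $\hat K\phi=\neg K\neg\phi$. The *size* $|\cdot|$ of an expression counts its occurrences of $\top$, proposition letters, actions and the operators $\neg,\wedge,K,?,;,+,{}^*$.

**Definition 2.2 (Semantics).** An *uncertainty map* $\mathcal M$ is a Kripke model, here always finite, with state set $\mathcal S$, relations $\xrightarrow{\alpha}$ and a nonempty set $\mathcal U\subseteq\mathcal S$. A *belief* is a nonempty set $\Gamma\subseteq\mathcal S$, and a *configuration* is a pair $(\Gamma,s)$ with $s\in\Gamma$. For an action sequence $w$, let $\Gamma|^w$ be the set of endpoints of $w$-paths that start in $\Gamma$.

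Formulas are evaluated at configurations. A proposition letter holds at $(\Gamma,s)$ if it holds at $s$. The formula $K\phi$ holds if $\phi$ holds at $(\Gamma,s')$ for all $s'\in\Gamma$. An action $\alpha$ leads from $(\Gamma,s)$ to $(\Gamma|^\alpha,s')$ whenever $s\xrightarrow{\alpha}s'$. The remaining clauses are those of PDL.

Throughout, the goal is the letter $p$ and $\mathtt B$ is the finite set of available actions.

**Definition 2.3 (Conformant plan).** A word $w=\alpha_1\cdots\alpha_k$ over $\mathtt B$ is a *plan from* $\Gamma$ if each $\alpha_i$ is executable at every state of $\Gamma|^{\alpha_1\cdots\alpha_{i-1}}$ and $p$ holds throughout $\Gamma|^w$. A *plan* is a plan from $\mathcal U$. The map is *solvable* if it has a plan.

A word is a plan from $\Gamma$ iff it is a plan from $\{s\}$ for every $s\in\Gamma$. By [15, Theorem 3.1], there is a plan from $\Gamma$ iff $(\Gamma,s)$ satisfies
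$$\theta=\Big\langle\Big(\sum_{\alpha\in\mathtt B}(?K\langle\alpha\rangle\top;\alpha)\Big)^*\Big\rangle Kp .$$

### 2.2 Programs as flowcharts

**Definition 2.4 (Flowchart).** Start with an edge labelled $\pi$ from a vertex *entry* to a vertex *exit*. Rewrite edges $u\to v$ as follows, with $z$ always a new vertex, until every label is an action or a test.

- An edge $\pi_1+\pi_2$ becomes two parallel edges labelled $\pi_1$ and $\pi_2$.
- An edge $\pi_1;\pi_2$ becomes $u\xrightarrow{\pi_1}z\xrightarrow{\pi_2}v$.
- An edge $\pi_1^*$ becomes $u\xrightarrow{?\top}z\xrightarrow{?\top}v$, with a loop labelled $\pi_1$ at $z$.

The result is the *flowchart* of $\pi$. The flowchart of a formula $[\pi]\chi$ is that of $\pi;?\neg\chi$.

A *run* is a sequence of triples $(v,\Gamma,s)$ that follows edges of the flowchart. An action edge changes the configuration as in Definition 2.2. A test edge leaves it unchanged and can be crossed only if the test holds. A run is *accepting* if it ends at the exit. Each rewriting step preserves the meaning of the program, so $[\pi]\chi$ fails at $(\Gamma,s)$ iff its flowchart has an accepting run from $(\mathit{entry},\Gamma,s)$.

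The outermost tests of $\pi$, together with $\chi$, are pairwise disjoint subformula occurrences of $[\pi]\chi$. Each of them controls exactly one edge.

**Proposition 2.1.** *The flowchart of a program or formula of size $k$ has at most $k+1$ vertices. Every set $V$ of its vertices has a subset $F$ with $|F|\le3$ such that each connected component of the undirected graph induced on $V\setminus F$ has at most $|V|/2$ vertices.*

**Proof.** A vertex is added only for an occurrence of $;$ or ${}^*$ outside the tests, which gives the first claim. When $z$ is added, attach a bag $\{u,v,z\}$ to a bag containing $u$ and $v$. This produces a tree decomposition of width at most 2. Induced subgraphs also have treewidth at most 2, and every graph of treewidth at most 2 has a separator of the stated kind [13]. ∎

### 2.3 Programs as plans

**Definition 2.5 (Representing a plan).** A *trace* of $\pi$ on $\mathcal M$ is the action sequence of an accepting run from $(\mathit{entry},\mathcal U,s)$, for some $s\in\mathcal U$. The program *represents a plan* if it has finitely many traces and at least one of them is a plan.

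This requirement is deliberately weak, which strengthens the lower bound. A deterministic while-program whose conditions depend only on the belief has at most one trace. A program without infinite runs has finitely many traces, by König's lemma. The definition also admits programs that get stuck or miss the goal on most runs. Some condition like finiteness is needed, since otherwise $(\sum_{\alpha\in\mathtt B}\alpha)^*$ would qualify on every solvable map.

The obvious way to turn $\theta$ into a program is to choose actions that keep it true:
$$\pi_\theta=\Big(?\neg Kp;\sum_{\alpha\in\mathtt B}\big(?(K\langle\alpha\rangle\top\wedge\langle\alpha\rangle\theta);\alpha\big)\Big)^*;?Kp .$$
Call a plan *minimal* if no proper prefix of it is a plan.

**Proposition 2.2.** *On a solvable map, the traces of $\pi_\theta$ are exactly the minimal plans. If $\pi_\theta$ is run as a while loop that chooses uniformly among the actions whose guards hold, it reaches the goal with probability 1.*

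**Proof.** The guard of $\alpha$ holds iff some plan from the current belief begins with $\alpha$, and the loop stops as soon as $Kp$ holds. This proves the first claim and shows that there is always a plan from the current belief. A shortest one repeats no belief, so it has length below $2^{|\mathcal S|}$. Hence at each iteration the program follows such a plan to its end with probability at least $|\mathtt B|^{-2^{|\mathcal S|}}$. ∎

Thus $\pi_\theta$ represents a plan on every solvable map with finitely many minimal plans, however long they are. This covers all solvable maps with one action. Long plans alone therefore do not force large programs.

## 3 A family of hard planning problems

Fix $n\ge1$ and $\mathtt B=\{a,b\}$, and put
$$m=2^n,\qquad h=3n+5,\qquad d=45(n+2).$$
Take the shortest initial sequence of primes whose product $P$ exceeds $40m^2$. Let $\mathcal Z$ be the disjoint union of the groups $\mathbb Z_\ell$ over these primes $\ell$. By Chebyshev's bound the primes are $O(n)$, so $|\mathcal Z|=O(n^2)$.

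The map has two parts. The agent starts in the *lock*, where it has to perform a complicated task $P-1$ times in a row. It then passes into the *mask*, which contains the goal. The mask will prevent short tests from learning anything about individual states of the lock.

### 3.1 The mask

**Definition 3.1 (Mask).** The set $D$ consists of layers $L_0,\dots,L_{h+1}$. Here $L_0=\{g\}$, $L_{h+1}=\{\dagger\}$, and $L_1,\dots,L_h$ are copies of $\mathcal Z$. The transitions are as follows.

- Under both actions, every state leads to every state of every lower layer.
- Under both actions, $g$ and $\dagger$ also lead to themselves.
- Inside $L_j$, for $1\le j\le h$, action $a$ sends $k\in\mathbb Z_\ell$ to $k+1\in\mathbb Z_\ell$. Action $b$ sends each $k\ne-1$ to the zeros of all the cycles of $L_j$. The residues $-1$ have no $b$-successor in $L_j$.

The letter $p$ holds only at $g$.

No transition leads to a higher layer. For $1\le j\le h$, let $\mathrm{Live}_j(w)$ be the set of states that start a $w$-path lying entirely in $L_j$.

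**Proposition 3.1.**

1. *$D|^a=D|^b=D$. In particular, there is no plan from $D$.*
2. *$\mathrm{Live}_j(w)\neq\emptyset$ whenever $|w|\le P$.*
3. *The word $(ba^{P-1}b)^h$ is a plan from $D\setminus\{\dagger\}$.*

**Proof.** Item 1 holds because $\dagger$ leads to all of $D$.

Consider the endpoints of the $w$-paths inside $L_j$ as $w$ grows. Before the first $b$ they form all of $L_j$, and just after it they are the zeros. Starting from the zeros, $a^kb$ leaves no endpoint if $k\equiv-1\pmod P$, and leads back to the zeros otherwise. This gives item 2.

It also gives $\mathrm{Live}_j(ba^{P-1}b)=\emptyset$. So this word takes any belief contained in $L_0\cup\dots\cup L_j$ into $L_0\cup\dots\cup L_{j-1}$. Both actions are executable everywhere, and item 3 follows. ∎

### 3.2 The lock

We use the Margulis–Gabber–Galil expanders ([6]; see [9, Section 8]). There is a constant $\gamma>0$ with the following property. For every square $q$, some set $C$ of size $q$ carries eight permutations, closed under inverses, such that in the resulting undirected graph every $X\subseteq C$ with $|X|\le q/2$ has at least $\gamma|X|$ neighbours outside $X$.

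Choose such a $C$ with $q=O(d)$ and $q>\max(4d,4d/\gamma)$. We call its elements *colours* and the eight permutations *moves*, and we identify $C$ with $\mathbb Z_q$ arbitrarily.

Deleting any set $F$ of at most $d$ colours leaves a component with more than $q/2$ colours, which we denote by $C_F$. Indeed, otherwise some union of components would have size between $q/4$ and $q/2$. It would have more than $d$ outside neighbours, all of them in $F$. Fix a colour $c_0\in C_{\{0\}}$.

**Definition 3.2 (Blocks).** A *block* is a word over the eight moves and the bits $0,1$. It acts on a current colour, initially $c_0$, and on registers $r_1,\dots,r_d\in\mathbb Z_q$, initially $0$. A move is applied to the colour. The bits are added to $r_1,r_2,\dots,r_d,r_1,\dots$ in turn. A bit *carries* if it is $1$ and turns its register into $0$.

The block is *balanced* if its final colour is $c_0$. It is *valid* if:

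- (V1) every bit for $r_1$ is $1$, and for $i>1$ a bit for $r_i$ is $1$ iff the preceding bit carried;
- (V2) some bit for $r_d$ carries;
- (V3) after every prefix, the colour differs from the contents of all registers.

In a valid block the registers count through all their values, while the colour keeps out of their way. The next definition captures the effect of this.

**Definition 3.3 (Richness).** Every nonempty sequence of colours is *$0$-rich*. A sequence is *$(k+1)$-rich* if for every colour $c$ it has a $k$-rich contiguous subsequence in which $c$ does not occur.

**Proposition 3.2.**

1. *Some block is both valid and balanced.*
2. *The colours after the successive prefixes of a valid block form a $d$-rich sequence.*

**Proof.** Under (V1), each round of $d$ bits adds 1 modulo $q^d$ to the number with base-$q$ digits $r_d\cdots r_1$. Condition (V2) then says that there are at least $q^d$ rounds.

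For item 1, take the bits of exactly $q^d$ rounds. We insert moves so that the colour stays in $C_F$, where $F$ is the current set of register contents. Before a bit that changes $F$ to $F'$, move inside $C_F$ to a colour in $C_F\cap C_{F'}$. Such a colour exists because both sets have more than $q/2$ elements. At the end $F=\{0\}$, and we move back to $c_0$.

For item 2, let $u_x$ be the shortest prefix with $x$ complete rounds, for $0\le x<q^d$. Fix values for the top $d-k$ digits. The numbers with these digits form an interval $[x,y]$, and from $u_x$ to $u_y$ the registers $r_{k+1},\dots,r_d$ do not change. We show by induction on $k$ that the colours from $u_x$ to $u_y$ form a $k$-rich sequence. This is trivial for $k=0$. For $k>0$ and a colour $c$, fix in addition $r_k=c$. The resulting subsequence is $(k-1)$-rich by induction, and it avoids $c$ by (V3). ∎

**Proposition 3.3.** *There is a complete deterministic automaton over the moves and bits, with a set $Q$ of $O(dq^2)$ states and a subset $I\subseteq Q$, such that a block is valid iff it takes every state of $I$ to an accepting state. Each state records the current colour, which is $c_0$ in $I$.*

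**Proof.** There is one initial state for each register $r_i$. The run from it stores the colour, the content of $r_i$, and the number of bits that precede the next bit for $r_i$. It also stores six flags:

- whether $i=1$, and whether $i=d$;
- whether the latest bit was for $r_i$, and if so whether it carried;
- whether a bit for $r_i$ has ever carried;
- whether a violation has been seen.

This run checks (V3) for $r_i$. If $i<d$, it checks (V1) for $r_{i+1}$. If $i=1$, it checks that its own bits are $1$, and if $i=d$, it checks (V2). The transition rules depend on $i$ only through the first two flags, so all $d$ runs use the same $O(dq^2)$ states. ∎

**Definition 3.4 (Lock).** The lock reads twelve *letters*: the moves, the bits, $\mathsf{mark}$ and $\mathsf{go}$. Its state set is the disjoint union
$$\Lambda=Q\cup(\mathcal Z\times C)\cup(\{\mathit{fail}\}\times C),$$
so every state has a colour. The start set $U_0$ consists of $I$ and the states $(0,c_0)$, one for each cycle of $\mathcal Z$.

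- On a move or a bit, $Q$ behaves as in Proposition 3.3. The other states only update their colour.
- On $\mathsf{mark}$, a state whose colour is not $c_0$ leads to all of $U_0$.
- On $\mathsf{mark}$, a state of $Q$ with colour $c_0$ leads to all of $I$, and also to $(\mathit{fail},c_0)$ if it is not accepting. The state $(k,c_0)$ leads to $(k+1,c_0)$, and $(\mathit{fail},c_0)$ leads to itself.
- On $\mathsf{go}$, every state leads to all of $D\setminus\{\dagger\}$. The fail states and the states $(k,c)$ with $k\neq-1$ also lead to $\dagger$.

### 3.3 The uncertainty map

**Definition 3.5.** Fix a surjection from $\{a,b\}^4$ onto the twelve letters. The map $\mathcal M_n$ consists of the mask $D$ and the states $(s,\delta)$, where $s\in\Lambda$ and the *buffer* $\delta$ is one of the 15 words over $\{a,b\}$ of length at most 3. If $|\delta|<3$, an action $\alpha$ appends itself to the buffer. If $|\delta|=3$, it empties the buffer and applies the letter coded by $\delta\alpha$ to $s$. The buffer is dropped on entering $D$. We put $\mathcal U=U_0\times\{\epsilon\}$, and $p$ holds only at $g$.

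The map has $15|\Lambda|+h|\mathcal Z|+2=O(n^3)$ states, and both actions are executable everywhere.

A *lock belief* is a belief reached from $\mathcal U$ without completing the letter $\mathsf{go}$. A *lock configuration* is a configuration with such a belief. All states of a lock belief have the same buffer and the same colour. It contains the images of $I$ under the *current block*, which is the block read since the last $\mathsf{mark}$ or since the start. It also contains exactly one residue for each prime, and these residues determine a number $k\in\{0,\dots,P-1\}$. Finally, it may contain a fail state. We define its *countdown* by
$$\rho(\Gamma)=\begin{cases}P-1&\text{if $\Gamma$ contains a fail state,}\\ P-1-k&\text{otherwise.}\end{cases}$$
In particular $\rho(\mathcal U)=P-1$. The following facts are read off from Definition 3.4.

- (L1) Within the lock, $\rho$ changes only when a $\mathsf{mark}$ is completed. Each $\mathsf{mark}$ either lowers $\rho$ by 1 or sets it to its maximum $P-1$.
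- (L2) A $\mathsf{mark}$ after an unbalanced block produces the belief $\mathcal U$.
- (L3) A $\mathsf{mark}$ lowers $\rho$ iff the current block is valid and balanced, no fail state is present, and $\rho>0$. The resulting belief then has no fail state and is determined by its countdown.
- (L4) The letter $\mathsf{go}$ produces $D\setminus\{\dagger\}$ if $\rho=0$, and $D$ otherwise.

**Proposition 3.4.** *$\mathcal M_n$ is solvable, and every plan passes through a lock belief with countdown $0$.*

**Proof.** Let $u$ be a valid balanced block. By (L3), (L4) and Proposition 3.1, a code of $(u\,\mathsf{mark})^{P-1}\mathsf{go}$ followed by $(ba^{P-1}b)^h$ is a plan. Conversely, a plan must leave the lock and must avoid the belief $D$. The second claim therefore follows from (L4). ∎

## 4 The size of plans: lower and upper bounds

### 4.1 Lower bound

A formula or program is *small* if its size is at most $m$. A *small flowchart* is the flowchart of a small program or of a small formula $[\pi]\chi$. It has at most $2m$ vertices.

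We first show that small formulas cannot recognize $\dagger$. We then show that, while the countdown is high, they see nothing of the lock except the buffer.

#### 4.1.1 Small formulas in the mask

In this subsection the belief is always $D$, which no action changes. We identify a formula with the set of $s\in D$ such that it holds at $(D,s)$. A set is *constant on* $H$ if it contains $H$ or is disjoint from $H$. Given a flowchart, let $X_v$ be the set of $s$ such that there is an accepting run from $(v,D,s)$.

Put $H_i=\bigcup_{j>i}L_j$, and let $\mathrm{pre}_w(X)$ be the set of states of $D$ that have a $w$-path into $X$. For $1\le j\le h$, call $X$ *$(j,t)$-large* if
$$X\supseteq H_j\cup\mathrm{Live}_j(w)\quad\text{for some $w$ with }|w|\le t .$$
So $X$ is $(j,0)$-large iff $X\supseteq H_{j-1}$. For $1\le j\le h$ and $\alpha\in\{a,b\}$ we have:

- (M1) If $w$ is nonempty and $\mathrm{pre}_w(X)$ meets $L_j$, then $\mathrm{pre}_w(X)\supseteq H_j$.
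- (M2) If $X$ meets a layer below $L_j$, then $\mathrm{pre}_\alpha(X)$ is $(j,0)$-large.
- (M3) If $X$ is $(j,t)$-large and $t\le P$, then $\mathrm{pre}_\alpha(X)$ is $(j,t+1)$-large.

Facts (M1) and (M2) hold because each state leads to all states of lower layers. For (M3), suppose that $X\supseteq\mathrm{Live}_j(w)$ with $|w|\le t$. Then $\mathrm{pre}_\alpha(X)$ contains $\mathrm{Live}_j(\alpha w)$. It also contains $H_j$, since $\mathrm{Live}_j(w)\ne\emptyset$.

**Lemma 4.1.** *Let $0\le i<h$. Suppose that a small flowchart has an accepting run from $(v,D,s)$ with $s\in H_i$, and that every test which this run passes at a state of $H_i$ holds throughout $H_i$. Then $H_{i+1}\subseteq X_v$.*

**Proof.** The points of the run whose state lies in $H_i$ form an initial part of it. Let $v'$ be the vertex at the last such point. Either the run ends there, or it takes an action to a state outside $H_i$. That state is a successor of every state in $H_i$. In both cases $X_{v'}\supseteq H_i$, so $X_{v'}$ is $(i+1,0)$-large.

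The edges of the initial part contain a simple path from $v$ to $v'$, of length below $2m$. Follow it backwards. An edge $u\to u'$ labelled by a test gives $X_u\supseteq X_{u'}\cap H_i$, which preserves $(i+1,t)$-largeness. An edge labelled $\alpha$ gives $X_u\supseteq\mathrm{pre}_\alpha(X_{u'})$, and (M3) applies. Hence $X_v$ is $(i+1,2m)$-large. ∎

The main difficulty is that a single test inside a loop can be used many times, on different layers. The following invariant controls this. Fix $i\ge 0$ with $i+3\le h$.

**Definition 4.1 (Tameness).** A set $X\subseteq D$ is *$t$-tame* if one of $X$ and $D\setminus X$, denoted by $X^+$, satisfies:

- (T1) $X^+$ is $(i+3,t)$-large;
- (T2) if $L_{i+2}\subseteq X^+$, then $H_{i+2}\subseteq X^+$.

Tameness depends only on $X\cap H_{i+1}$. It is preserved by taking complements and by increasing $t$. Sets that are constant on $H_{i+1}$ are $0$-tame, and tame sets are constant on $H_{i+3}$.

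**Lemma 4.2.** *Suppose that all tests of a small flowchart are constant on $H_i$, except possibly the test $T$ on one edge $e$, and that $T$ is $t$-tame. If $t+4m\le P$, then $X=X_{\mathit{entry}}$ is $(t+4m)$-tame.*

**Proof.** We may assume that $X$ is not constant on $H_{i+1}$. By Lemma 4.1, every accepting run that starts at the entry in a state of $H_i$ then crosses $e$ at a state of $H_i$. There is at least one such run. Let $v$ be the head of $e$, and put
$$Y=T\cap X_v\cap H_i\neq\emptyset .$$

Take an accepting run that starts at $v$ in a state of $Y$, and consider its part from the last visit to $v$ with a state in $H_i$. This part does not cross $e$ at a state of $H_i$. Lemma 4.1 gives $H_{i+1}\subseteq X_v$, and so
$$Y\cap H_{i+1}=T\cap H_{i+1}.\tag{1}$$

Let $W$ be the set of action sequences of those paths from the entry to the tail of $e$ that avoid $e$ and whose tests hold throughout $H_i$. Then
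$$X\cap H_i=\bigcup_{w\in W}\mathrm{pre}_w(Y).\tag{2}$$
For $\subseteq$, cut an accepting run at its first crossing of $e$. For $\supseteq$, note that a path in $D$ that ends in $H_i$ lies entirely in $H_i$.

If $W=\{\epsilon\}$, then $X$ and $T$ agree on $H_{i+1}$ and we are done. Otherwise $W$ contains a nonempty word. Keep one action edge of its path and make the parts before and after that edge simple. This gives a nonempty $w\in W$ with $|w|<4m$. We verify (T1) and (T2) with $X^+=X$.

(T1) Suppose first that $Y$ meets a layer below $L_{i+3}$. Then $\mathrm{pre}_w(Y)$ is $(i+3,4m)$-large by (M2) and (M3).

Otherwise $Y\subseteq H_{i+2}$, and $T$ is disjoint from $L_{i+2}$ by (1). If $T^+$ were $D\setminus T$, then (T2) for $T$ would force $Y=\emptyset$. Hence $T^+=T$, and $Y$ is $(i+3,t)$-large by (1). By (M3), $\mathrm{pre}_w(Y)$ is $(i+3,t+4m)$-large. In both cases (T1) follows from (2).

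(T2) Suppose that $L_{i+2}\subseteq X$. If $L_{i+2}\subseteq Y$, then $\mathrm{pre}_w(Y)$ contains the nonempty set $\mathrm{Live}_{i+2}(w)$. If not, then by (2) a state of $L_{i+2}\setminus Y$ belongs to $\mathrm{pre}_{w'}(Y)$ for some nonempty $w'\in W$. In both cases (M1) and (2) give $H_{i+2}\subseteq X$. ∎

**Proposition 4.1.** *Every small formula is constant on $H_{3n+3}$.*

**Proof.** We first prove a claim for each $i\ge0$ with $i+3\le h$.

*Claim. A small formula that is not constant on $H_{i+3}$ has two disjoint subformula occurrences, neither of which is constant on $H_i$.*

Suppose that a small formula $\phi$ has no two such occurrences. We show by induction that each subformula $\psi$ of $\phi$ is $4m|\psi|$-tame. The formula $\top$, proposition letters and formulas $K\chi$ are constant on $H_0$. Negation preserves tameness. In a conjunction, one conjunct is constant on $H_i$. So on $H_{i+1}$ the conjunction is false everywhere or agrees with the other conjunct.

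If $\psi=[\pi]\chi$, then at most one edge of its flowchart has a test that is not constant on $H_i$. That test is $4m(|\psi|-1)$-tame by induction. Since $4m|\psi|\le4m^2\le P$, Lemma 4.2 applies and shows that $\neg\psi$, hence $\psi$, is $4m|\psi|$-tame. Thus $\phi$ is tame, and therefore constant on $H_{i+3}$. This proves the claim.

By induction on $k\le n+1$, a small formula that is not constant on $H_{3k}$ has size at least $2^k$. For $k=n+1$ this is impossible. ∎

**Corollary 4.1.** *In a small flowchart, $\dagger\in X_v$ implies $L_h\subseteq X_v$.*

**Proof.** All tests are constant on $H_{3n+3}=H_{h-2}$. Apply Lemma 4.1 with $i=h-2$. ∎

#### 4.1.2 Small formulas in the lock

**Proposition 4.2.** *Let $\Gamma$ be a lock belief and let $s,s'\in\Gamma$.*

1. *A small formula holds at $(\Gamma,s)$ iff it holds at $(\Gamma,s')$.*
2. *A small flowchart has an accepting run from $(v,\Gamma,s)$ iff it has one from $(v,\Gamma,s')$.*

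**Proof.** First consider a small flowchart whose tests satisfy item 1 at all lock beliefs. Given an accepting run from $(v,\Gamma,s)$, follow the same edges from $(v,\Gamma,s')$, choosing arbitrary successor states within the lock. The two runs have the same beliefs, so they pass the same tests there.

If the given run enters the mask, we may assume by Corollary 4.1 that it does so at a state other than $\dagger$. Every lock state leads to that state on $\mathsf{go}$. So the second run can join the first. This proves item 2 for such flowcharts.

Item 1 now follows by induction on the formula: we have just treated the case $[\pi]\chi$, and the other cases are immediate. Item 2 then follows in general. ∎

Let $1\le t\le P-1$. A formula is *$t$-uniform* if its truth value at lock configurations with $\rho\ge t$ depends only on the buffer. A flowchart is $t$-uniform if all its tests are.

For a small $t$-uniform flowchart $G$ we define a graph $G^\times$. Its *nodes* are the pairs $(v,\delta)$ of a vertex and a buffer, so there are at most $30m$ of them.

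- An action edge of $G$ gives edges of $G^\times$ that update the buffer. An edge that completes a letter is labelled with that letter. Edges that would complete $\mathsf{go}$ are omitted.
- A test edge $v\to v'$ gives an edge $(v,\delta)\to(v',\delta)$ if the test holds at the lock configurations with buffer $\delta$ and $\rho\ge t$.

A run inside the lock that has $\rho\ge t$ before each step follows a path of $G^\times$. Conversely, a path of $G^\times$ can be executed from any lock configuration with the right buffer, with arbitrary choices of successors, as long as $\rho\ge t$ before each step.

A *segment* is a path of $G^\times$ that starts with an empty buffer, spells $u\,\mathsf{mark}$ for a block $u$, and ends with the edge completing this $\mathsf{mark}$. It is *good* if $u$ is valid and balanced. It is *spoiled* if $u$ is unbalanced.

**Lemma 4.3.** *For every good segment there is a spoiled segment with the same first and last nodes.*

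**Proof.** Let $u$ be the block of the segment, and consider its visits to nodes before the last edge. Give each visit the colour reached by the prefix of $u$ spelled so far. The resulting sequence is that of Proposition 3.2 with some entries repeated, so it is $d$-rich.

Suppose that some node is visited with two different colours, after the prefixes $u_1$ and $u_1u_2$ of $u=u_1u_2u_3$. Delete the part of the path between these visits. This leaves a segment with block $u_1u_3$. The word $u_3$ permutes the colours and takes the colour after $u_1u_2$ to $c_0$. It therefore takes the colour after $u_1$ elsewhere, and the new segment is spoiled.

Suppose instead that no node is visited with two colours. Then each vertex of $G$ is visited with at most 15 colours. We show by induction on $k$ that every $45k$-rich interval of visits contains at least $2^k$ distinct vertices. This is clear for $k=0$.

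For $k>0$, let $V$ be the set of vertices in the interval, and let $F$ be the separator given by Proposition 2.1. At most 45 colours occur at vertices of $F$. Applying Definition 3.3 forty-five times gives a $45(k-1)$-rich subinterval that avoids these colours, and hence avoids $F$. Its vertices lie in a single component of $V\setminus F$. So $|V|/2\ge2^{k-1}$, which completes the induction.

Since $d=45(n+2)$, the flowchart has at least $2^{n+2}>2m$ vertices. This is a contradiction. ∎

So wherever a small flowchart can make one unit of progress, it can also reset the lock. We use this to pump runs without losing control of the countdown.

**Lemma 4.4.** *Let $G$ be a small $t$-uniform flowchart. Let $\Gamma$ and $\Gamma'$ be lock beliefs with the same buffer and with countdowns at least $t+40m$. Suppose that a run from $(v,\Gamma,s)$ reaches a lock belief with $\rho<t$, and that it first does so at vertex $v^*$ with belief $\Gamma^*$. Then, for every $s'\in\Gamma'$:*

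1. *there are runs from $(v,\Gamma',s')$ with arbitrarily many actions that end at vertex $v^*$ with belief $\Gamma^*$;*
2. *there is a run from $(v,\Gamma',s')$ with infinitely many actions.*

**Proof.** Consider the given run up to the point in question. By (L1), it ends with a $\mathsf{mark}$, and its last $2m+1$ marks all lower the countdown, to the values $t+2m-1,\dots,t,t-1$. By (L3), the pieces between these marks are good segments.

After each of these marks the buffer is empty, and $G$ has at most $2m$ vertices. So two of the marks end at the same node $y$. Writing $\delta$ for the buffer of $\Gamma$, we find in $G^\times$:

- a simple path from $(v,\delta)$ to $y$;
- a nonempty cycle at $y$ made of good segments;
- a possibly empty path from $y$ to $(v^*,\epsilon)$ made of good segments.

Concatenate the three, repeating the cycle so often that at least $P-t+2$ segments follow the simple path. By Lemma 4.3, replace all but the last $P-t$ of these segments by spoiled ones. We check that the resulting path can be executed from $(\Gamma',s')$.

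The simple path has fewer than $30m$ edges, and the first segment contains one $\mathsf{mark}$. By (L1), $\rho$ stays at least $t$ along both. Every later segment starts just after a $\mathsf{mark}$, so its block is the block that the lock reads. By (L2), each later spoiled segment ends in $\mathcal U$, and there is at least one of them.

From $\mathcal U$, the last $P-t$ segments lower $\rho$ from $P-1$ to $t-1$. The value $t-1$ is reached only by the final edge. Hence the path can be executed, and by (L3) it ends in $\Gamma^*$. The number of repetitions was arbitrary, which proves item 1.

For item 2, follow the simple path and then repeat the cycle forever, with all its segments spoiled. ∎

**Proposition 4.3.** *Every small formula $\phi$ is $40m|\phi|$-uniform.*

**Proof.** Note that $40m|\phi|\le P-1$. We use induction on $\phi$. Proposition letters are false in the lock, and the cases of $\top$, $\neg$, $\wedge$ and $K$ are immediate.

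Let $\phi=[\pi]\chi$ and $t=40m(|\phi|-1)\ge1$. By induction, the flowchart $G$ of $\phi$ is $t$-uniform. Take lock configurations $(\Gamma,s)$ and $(\Gamma',s')$ with the same buffer and with countdowns at least $t+40m$. By symmetry, it suffices to turn an accepting run from $(\mathit{entry},\Gamma,s)$ into one from $(\mathit{entry},\Gamma',s')$.

If the run reaches a lock belief with $\rho<t$, apply Lemma 4.4(1) and then Proposition 4.2(2).

Otherwise its part inside the lock follows a path of $G^\times$ to some node $y$. Execute a simple path to $y$ from $(\Gamma',s')$. It has fewer than $30m$ edges, so $\rho$ stays at least $t$. If the given run ends at $y$, we are done.

If it does not, its next action completes $\mathsf{go}$. Both runs have a positive countdown at this point, so both obtain the belief $D$ by (L4). By Corollary 4.1 we may assume that the given run enters a state other than $\dagger$. The new run can enter the same state and continue in the same way. ∎

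We can now prove the main result.

**Theorem 4.1 (Lower bound).** *For every $n\ge1$, the map $\mathcal M_n$ is solvable and has $O(n^3)$ states, two actions and one proposition letter. If an EPDL program of size at most $2^n$ has a plan among its traces on $\mathcal M_n$, then it has infinitely many traces, and it has a run from the initial belief with infinitely many actions. In particular, every program that represents a plan for $\mathcal M_n$ has size greater than $2^n$.*

**Proof.** The first sentence was shown in Section 3.3. Let $\pi$ be a small program with an accepting run whose trace is a plan, and put $t=40m(m-1)\ge1$. By Proposition 4.3, the flowchart of $\pi$ is $t$-uniform. We have $\rho(\mathcal U)=P-1\ge t+40m$, and by Proposition 3.4 the run reaches countdown $0$.

Apply Lemma 4.4 with $\Gamma=\Gamma'=\mathcal U$. By Proposition 4.2(2), each run from item 1 extends to an accepting run, so $\pi$ has arbitrarily long traces. Item 2 gives the infinite run. ∎

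**Corollary 4.2.** *Let $f(N)$ be the least number such that every solvable map with at most $N$ states and two actions has a plan represented by a program of size at most $f(N)$. Then*
$$2^{\Omega(N^{1/3})}\le f(N)\le2^{N+1}.$$

**Proof.** For the lower bound, take the largest $n$ for which $\mathcal M_n$ has at most $N$ states. For the upper bound, write out a shortest plan, which has length below $2^N$. ∎

### 4.2 Conditional upper bounds

The proof used nondeterministic actions, states that are hard to name, the small separators of regular programs, and the cost of repeating a subformula. None of these can be dispensed with unless one also proves a formula or circuit lower bound for PSPACE.

**Theorem 4.2.** *Consider solvable maps with $N$ states and actions $a,b$.*

1. *Suppose that every language in PSPACE has polynomial-size Boolean formulas. Then some program of size $N^{O(1)}$ represents a plan, in each of the following cases:*
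   - *(a) every state has at most one successor under each action;*
   - *(b) every state is the only state satisfying some proposition letter;*
   - *(c) modalities may contain nondeterministic finite automata over actions and tests, whose states, transitions and tests count towards the size.*
2. *Suppose that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Then some program with $N^{O(1)}$ distinct subexpressions represents a plan.*

**Proof.** Consider the following question about a map and a belief $\Gamma$: does some shortest plan from $\Gamma$ begin with $a$? Plan existence with a length bound written in binary is in nondeterministic polynomial space, so the question is in PSPACE. Fixing the map, the hypothesis gives a Boolean formula (in item 1) or circuit (in item 2) $\Phi$ of size $N^{O(1)}$ that answers it from the characteristic vector of $\Gamma$.

Suppose that we have formulas $\beta_s$, for $s\in\mathcal S$, whose truth depends only on the belief. Suppose also that $\{s:\beta_s\text{ holds at }\Gamma\}$ always contains $\Gamma$ and has the same plans as $\Gamma$. Let $\psi$ result from substituting the $\beta_s$ for the inputs of $\Phi$. Then
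$$\big(?\neg Kp;((?\psi;a)+(?\neg\psi;b))\big)^*;?Kp$$
has exactly one trace, which is a shortest plan. It remains to find small $\beta_s$.

Bisimilar states have the same plans. So we may take $\beta_s=\hat K\chi_s$ for any $K$-free formula $\chi_s$ that holds at $s$ and only at states bisimilar to $s$ with respect to $p$. In case (b), take a proposition letter.

In case (a), any two non-bisimilar states are separated by $\langle w\rangle\top$ or $\langle w\rangle p$ for some $w$ with $|w|\le N$, as for deterministic automata. A conjunction of at most $N$ such formulas and their negations serves as $\chi_s$.

For item 2, let $\chi_s^0$ be whichever of $p,\neg p$ holds at $s$. Let $\chi^{k+1}_s$ be the conjunction of $\chi_s^0$ with those formulas $\langle\alpha\rangle\chi^k_{s'}$ and $\neg\langle\alpha\rangle\chi^k_{s'}$ that hold at $s$. These formulas define the classes of the successive stages of partition refinement. Thus $\chi_s^N$ defines the bisimulation class of $s$, and altogether there are $O(N^3)$ distinct subformulas.

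In case (c), the words that are not plans from $\{s\}$ are accepted by an automaton with $N+1$ states. It is the map itself with initial state $s$, together with a sink that is entered when an action is not executable. The sink and the states falsifying $p$ are accepting. Obtain $A_s$ by putting the test $?K\langle\alpha\rangle\top$ before each transition labelled $\alpha$, and let $\beta_s=\neg\langle A_s\rangle Kp$.

This formula holds at $\Gamma$ iff every plan from $\Gamma$ is a plan from $\{s\}$. The set of such $s$ contains $\Gamma$ and has the same plans as $\Gamma$, as required. ∎

## 5 Conclusions and future work

For two actions and an atomic goal, an EPDL formula of constant size says that a conformant plan exists, and a program of constant size carries one out with probability 1. A program that is guaranteed to carry one out can need size $2^{\Omega(N^{1/3})}$, even if it is written for the particular map and uses arbitrary tests. So the reduction of plan existence to model checking in [15] cannot be extended to a polynomial-size description of the plans themselves in the same language.

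The exact growth of $f(N)$ remains open between the two bounds of Corollary 4.2. It also remains open whether the hypotheses of Theorem 4.2 are necessary. In particular, we do not know whether programs with shared subformulas and look-ahead tests always admit polynomial-size plans without any complexity assumption.

## References

[1] C. Bäckström and P. Jonsson. Algorithms and limits for compact plan representations. *Journal of Artificial Intelligence Research* 44, 141–177, 2012.

[2] A. Carayol and C. Löding. MSO on the infinite binary tree: choice and order. In *Proc. CSL*, 2007.

[3] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *Journal of Computer and System Sciences* 12, 134–146, 1976.

[4] R. Fagin, J. Halpern, Y. Moses and M. Vardi. Knowledge-based programs. *Distributed Computing* 10, 199–225, 1997.

[5] S. Figueira and D. Gorín. On the size of shortest modal descriptions. In *Advances in Modal Logic* 8, 2010.

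[6] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences* 22, 407–420, 1981.

[7] H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. In *Proc. ICALP*, 2008.

[8] Y. Gurevich and S. Shelah. Rabin's uniformization problem. *Journal of Symbolic Logic* 48, 1105–1119, 1983.

[9] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43, 439–561, 2006.

[10] J. Lang and B. Zanuttini. Knowledge-based programs as plans: succinctness and the complexity of plan existence. In *Proc. TARK*, 2013. arXiv:1310.6429.

[11] Y. Li, Q. Yu and Y. Wang. More for free: a dynamic epistemic framework for conformant planning over transition systems. *Journal of Logic and Computation* 27, 2017.

[12] P. Liberatore. Complexity issues in finding succinct solutions of PSPACE-complete problems. Preprint, 2005.

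[13] N. Robertson and P. Seymour. Graph minors II: algorithmic aspects of tree-width. *Journal of Algorithms* 7, 309–322, 1986.

[14] L. Stockmeyer and A. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[15] Q. Yu, Y. Li and Y. Wang. A dynamic epistemic framework for conformant planning. In *Proc. TARK 2015*, EPTCS, 2016. arXiv:1606.07528.
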